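# Counterfeit Crowds: The Budget of Rank-Based Invitation Contests When Accounts and Solutions Can Be Copied

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the invitation contests of Shi and Hao, a principal with $d$ contacts searches a social network for its ablest member. Agents invite their friends, solve a task at cost $c$, and are paid according to the ranking of their solutions. We study the budget this requires when agents can open fake accounts and submit copies of their own solutions for free.

Let $d\ge2$. We ask for an equilibrium with full invitation, no fake accounts and independent contribution decisions, in which the ablest agent contributes with a fixed constant probability. The optimal worst-case budget is $\Theta(cn/d)$ over networks of $n$ agents, and $\Theta(c(1+h/d))$ over networks in which no agent lies behind more than $h$ cut nodes. The lower bounds hold for all rank-based mechanisms, including randomized, multi-round mechanisms designed for a known network. Two-prize mechanisms attain them.

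We also bound the budget on each individual network. If Shi and Hao's collective invitation mechanism awards $\eta$ prizes in expectation when everybody contributes, then budget $\Omega(ce^{\eta/3})$ is necessary, and $O(ce^{9\eta}\log^9 n)$ suffices for a mechanism tailored to the network.

## 1 Introduction

### 1.1 Background

A contestant who invites a friend creates a rival. Shi and Hao [1] address this conflict with their *collective invitation mechanism* (CIM). Agent $i$ *leads* agent $j$ if the task can reach $j$ only through $i$. CIM gives a prize to every contributor who beats all the agents she does not lead. In their experiments it finds nearly the best solution, rarely pays more than one prize, and works about equally well for principals with few or many contacts.

### 1.2 Challenges

The principal needs invitations because she does not know the crowd. For the same reason, she may be unable to tell an invited friend from a second account of the inviter. Moreover, a solution is costly to produce once but free to copy. Under CIM, a chain of fake accounts turns one solution into arbitrarily many prizes (Example 1).

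It is not obvious that every repair must be expensive. Incentives need to hold only in expectation, so a mechanism can underpay an agent in one event and compensate her in another. It can reimburse losers, pay referral bounties, ask for self-assessments, or use early contestants as yardsticks for later ones. A lower bound has to cover all of these designs.

### 1.3 Our Contribution

Call an equilibrium *honest* if every agent uses one account, invites all her neighbors, and either submits her true solution or abstains, independently of the others. Fix $\rho\in(0,1)$. Let $B_\rho(\mathcal G)$ be the least budget with which a rank-based mechanism on network $\mathcal G$ obtains the ablest agent's solution with probability at least $\rho$ in an honest equilibrium. Throughout, $d\ge2$, fake accounts and copies are free, and hidden constants depend only on $\rho$.

1. **A tight bound in the depth.** Over networks in which each agent has at most $h$ leaders, the worst-case value of $B_\rho$ is $\Theta(c(1+h/d))$ (Theorem 3). The matching mechanism discloses nothing, and its equilibrium assumes that the agents know the network.

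2. **A tight bound in the size.** Over networks of $n$ agents, the worst-case value is $\Theta(cn/d)$ (Theorem 4). The matching mechanism publishes the invitation graph, and nobody needs to know the network in advance. For a principal with few contacts, the worst-case budget is therefore of the same order as the cost of hiring the entire crowd.

3. **Bounds for every network.** Let $\eta(\mathcal G)$ be the expected number of CIM prizes when everybody contributes. Allowing mechanisms tailored to $\mathcal G$, Corollary 3 and Theorem 5 give
$$\tfrac13\eta(\mathcal G)-O(1)\ \le\ \ln\frac{B_\rho(\mathcal G)}{c}\ \le\ 9\eta(\mathcal G)+9\ln\lceil\log_2 n\rceil+O(1).$$

The lower bounds come from two limits on how much money can pass a chain of leaders (Theorems 1 and 2). These limits hold in every Bayesian Nash equilibrium, honest or not.

### 1.4 Related Works

The contest model is that of [1], which builds on the simple contests of Ghosh and Kleinberg [2]. Shi and Hao assess the budget experimentally and do not consider fake accounts. We know of no published budget lower bound for their model.

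Our account-creation attack follows Chen, Deng, Wang, Wu and Zhao [3], the closest work on the auction side. They show that individually rational, non-deficit diffusion auctions that are Sybil-proof in dominant strategies have worst-case efficiency zero. That result concerns adversarial values and ex-post incentives. It does not give a bound for i.i.d. abilities and Bayesian incentives, and Bayesian Sybil-proofness is known to admit additional mechanisms [4].

Fake identities are also studied in query and relay networks [5], [6], where there is no ranking of costly solutions. Shen, Feng and Lopes [7] design false-name-proof diffusion contests whose rewards use numerical contributions. Zanolini and Le [8] study free identities in challenges with numerically measured progress. Remark 2 shows that numerical scores remove our lower bounds.

Our mechanisms adapt known ideas. Awarding an item to the first qualified cut node comes from diffusion auctions [9], [3], and selecting the first agent to beat a sample is the secretary rule [10]. What needs proof here is that costly contribution survives in equilibrium. We also use the classical independence of record events [11].

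## 2 Invitation Contest Model with Clones

### 2.1 Bayesian Game

A connected graph $\mathcal G$ consists of a principal $p$ and a set $N$ of $n$ agents. The $d\ge2$ neighbors of $p$ are the *seeds*, and only they know the task initially. Abilities $q_i$ are i.i.d. and continuously distributed. Passing to quantiles, we take them to be uniform on $[0,1]$. An agent's *type* is her ability together with her private coins.

**Definition 1 (Rank-based mechanism).** A rank-based mechanism with budget $B$ runs for finitely many rounds. Invited agents may register, invite neighbors, exchange messages with the principal, and submit solutions. The principal observes the accounts, invitations and messages, and the *ranking* of the submissions so far. She may randomize and may disclose anything she observes. At the end she makes nonnegative payments totaling at most $B$. The mechanism may depend on $\mathcal G$, the cost and the ability distribution.

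An agent observes only her type and the invitations and messages addressed to her accounts.

**Definition 2 (Clone).** An invited agent $i$ may create further accounts, called *clones*, by inviting them from accounts she controls. Real agents are invited under their own names, whereas a clone may take any name that no other participant uses. Clones may invite her other accounts and her neighbors, but other agents do not invite them.

Agent $i$ pays $c>0$ once, at her first submission. Each of her accounts may submit any quality up to $q_i$. Her utility is the total payment to her accounts minus her cost.

### 2.2 Equilibrium Concept

An *equilibrium* is a Bayesian Nash equilibrium of this game on the graph $\mathcal G$, with cloning among the available strategies. Statements about types hold almost everywhere. Since an agent can do nothing, equilibrium utilities are nonnegative in expectation.

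**Definition 3 (Honest equilibrium).** An equilibrium is *honest* if every agent uses one account, invites all her neighbors, and submits either $q_i$ or nothing, according to a function of her own type. Its *success probability* is the probability that the ablest agent submits. We write $B_\rho(\mathcal G)$ for the infimum of the budgets that admit an honest equilibrium with success probability at least $\rho$.

In a contest such as CIM, full invitation makes the published graph constant, so contribution decisions automatically depend only on own types. Nobody submits when $B<c$, so $B_\rho(\mathcal G)\ge c$.

### 2.3 Invitation Graph and Ranking Tree

The invitations form a directed graph $\mathcal H$. In either $\mathcal G$ or $\mathcal H$, node $i$ *leads* $j\ne i$ if every path from $p$ to $j$ passes through $i$. This is the ancestor relation of a tree rooted at $p$, the *ranking tree* of [1]. Unless stated otherwise, it refers to $\mathcal G$.

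Let $C_i$ be the set of agents leading $i$, and let $D_i$ be the set she leads. Put $T_i=D_i\cup\{i\}$. Her *competitors* are $P_i=N\setminus T_i$, the agents reachable without her. As $d\ge2$, this set is nonempty. The *depth* of $\mathcal G$ is $\max_i|C_i|$.

A submitting account *beats* another account if the latter submits something worse or submits nothing. CIM pays a prize $M$ to every account that beats all its competitors in $\mathcal H$.

**Example 1.** Under CIM, let a seed of ability $x>0$ invite only a chain of $m$ clones. She submits qualities in $(x/2,x]$ that increase along the chain. All $m+1$ accounts win whenever every other ability is below $x/2$. Her expected utility is at least $(m+1)M(x/2)^{n-1}-c$, which is unbounded in $m$.

Define
$$\theta_k=\prod_{i\in C_k}\frac{|P_i|}{|P_i|+1},\qquad \theta(\mathcal G)=\min_k\theta_k,\qquad \eta(\mathcal G)=\sum_{i\in N}\frac1{|P_i|+1}.$$
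Thus $\eta$ is the expected number of CIM prizes when everybody invites and contributes. We will use the following telescoping bound, valid for $a\ge0$ and any integer $b\ge\max\{a,1\}$:
$$\prod_{m\in J}\frac m{m+1}\ge\frac ab\qquad\text{for every set }J\text{ of positive integers in }[a,b).\tag{1}$$

**Proposition 1.** We have $\theta\ge1/n$ and $|\eta-\ln(1/\theta)|\le3$.

*Proof.* The numbers $|P_i|$ strictly increase along a chain of leaders, so (1) gives $\theta\ge1/n$. Also,
$$\frac1{m+1}\le\ln\frac{m+1}m\le\frac1{m+1}+\frac1{m(m+1)}.$$
Summing the upper bound along a chain gives $\ln(1/\theta)\le\eta+1$.

Conversely, the agents with $|T_i|\le n/2$ contribute at most $2$ to $\eta$. The others form a chain. Its last member contributes at most $1/2$, and its other members contribute at most $\ln(1/\theta)$ in total. ∎

## 3 The Linear Lower Bound

In this section and the next, fix a rank-based mechanism with budget $B$ and an equilibrium $\sigma$.

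### 3.1 Impersonating a Subtree

A *plan* for $T_i$ is a randomized procedure that operates all accounts of $T_i$ jointly and may submit any qualities in $[0,1]$. It uses only what those accounts observe, together with randomness independent of the types in $P_i$.

**Lemma 1 (Impersonation).** Run a plan for $T_i$ while $P_i$ follows $\sigma$. Let $\Pi$ be the plan's total payment, and let $I$ indicate that it submits something. Let $Z$ be any random variable that bounds from above all qualities submitted by $P_i$ in this run. If $q_i\ge x>0$, then $i$ alone can secure, up to an arbitrarily small loss, expected utility
$$\mathbb E\big[\Pi\,\mathbf 1\{Z<x\}-cI\big].$$

*Proof.* No member of $D_i$ has a neighbor outside $T_i$. Agent $i$ can therefore leave all of $D_i$ uninvited and put clones in their places.

Let $g:[0,1]\to[0,x]$ be strictly increasing and equal to the identity on $[0,x-\varepsilon]$. She executes the plan, submitting $g(y)$ whenever it calls for quality $y$. Couple this run with the original run by using the same outside types and the same coins.

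The runs agree until the plan's first submission, so her cost is exactly $cI$. On the event $Z<x-\varepsilon$, the map $g$ preserves every comparison between submissions. By induction on the rounds, the principal and $P_i$ then observe the same things in both runs, and $i$ receives $\Pi$. Outside this event she receives at least $0$. Let $\varepsilon\to0$. ∎

Fix an agent $k$ whose leaders are $i_1,\dots,i_h$, listed from the principal outward, and put $i_{h+1}=k$. Abbreviate $T_j=T_{i_j}$, $P_j=P_{i_j}$ and $m_j=|P_j|$. Under $\sigma$:

- $\Pi_j$ is the total payment to $T_j$, and $I_j$ indicates that someone in $T_j$ submits.
- $\pi_j$ is the payment to $i_j$, and $a_j$ indicates that she submits.
- $u_j(x)$ is her expected utility when her ability is $x$.

The *surplus* of $T_j$ is $Y_j=\mathbb E[\Pi_j-cI_j]$. It is what the subtree would earn if one person did all its work. Write $Y(k)=Y_{h+1}$.

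Expected utilities are nonnegative, and $I_j-I_{j+1}$ is at most the number of submitting agents in $T_j\setminus T_{j+1}$. Hence
$$0\le Y_j\le B,\qquad Y_j-Y_{j+1}\ge\int_0^1u_j(x)\,dx.\tag{2}$$

### 3.2 Leaders as Yardsticks

An impersonation can fail only if some outsider is about as good as the impersonator, or better. Agents deep in a chain have many outsiders, namely their own leaders, so one might expect impersonation to become difficult there. The next lemma shows that leaders help very little. Whatever their followers are paid when they are the best yardstick, they could have collected themselves.

For a general equilibrium, put $z_l=q_l$ and $\chi=c$. For an honest equilibrium we may instead put $z_l=q_l\mathbf 1\{l\text{ submits}\}$ and $\chi=0$. In both cases $z_l$ depends only on the type of $l$. Define
$$Z_j=\max_{l\in P_j}z_l,\qquad \Lambda_j=B\,(m_j-j+1)+\chi\,(j-1).$$
Each of the $j-1$ leaders adds only $\chi$ to $\Lambda_j$, while every other competitor adds $B$.

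**Lemma 2.** For every $j$ and every $x\in(0,1]$,
$$\Delta_j(x):=\mathbb E\big[\Pi_j\mathbf 1\{Z_j\ge x\}\big]\le\Lambda_j(1-x).$$

*Proof.* For every $j$ and every agent $l$, the budget gives
$$\mathbb E\big[\Pi_j\mathbf 1\{z_l\ge x\}\big]\le B(1-x).\tag{3}$$
Summing over $l\in P_1$ proves the case $j=1$.

For the induction step, let $V$ be the event $z_{i_j}\ge x$. It depends only on the type of $i_j$ and has probability at most $1-x$. On $V$, she can use the plan that keeps her own type, draws fresh types for her followers, and plays $\sigma$. By Lemma 1 and the equilibrium condition,
$$\mathbb E\big[(\pi_j-ca_j)\mathbf 1_V\big]\ge\mathbb E\big[(\Pi_j\mathbf 1\{Z_j<x\}-cI_j)\mathbf 1_V\big].$$

We have $c\,\mathbb E[(I_j-a_j)\mathbf 1_V]\le\chi(1-x)$. For $\chi=c$ this is immediate, and in the honest case $I_j=a_j=1$ on $V$. Using $\Pi_j\ge\pi_j+\Pi_{j+1}$ and rearranging, we obtain
$$\mathbb E\big[\Pi_{j+1}\mathbf 1\{Z_j<x\}\mathbf 1_V\big]\le\mathbb E\big[\pi_j\mathbf 1\{Z_j\ge x\}\big]+\chi(1-x).\tag{4}$$

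If $Z_{j+1}\ge x$, then at least one of the following holds:

- $Z_j\ge x$;
- $Z_j<x$ and $V$ occurs;
- $z_l\ge x$ for one of the $m_{j+1}-m_j-1$ agents in $P_{j+1}\setminus(P_j\cup\{i_j\})$.

Apply (4) to the second case and (3) to the third. This gives
$$\Delta_{j+1}(x)\le\mathbb E\big[(\Pi_{j+1}+\pi_j)\mathbf 1\{Z_j\ge x\}\big]+\big(\chi+B(m_{j+1}-m_j-1)\big)(1-x).$$
The right side is at most $\Delta_j(x)+(\Lambda_{j+1}-\Lambda_j)(1-x)$. ∎

### 3.3 Surplus in Equilibrium

**Theorem 1 (Decay of surplus).** In every equilibrium, every agent $k$ with $h\ge1$ leaders satisfies
$$Y(k)\le2\Big(\sum_{j=1}^h\frac1{\Lambda_j}\Big)^{-1}.$$
Here $\chi=c$ in general, and $\chi=0$ may be used if the equilibrium is honest.

*Proof.* Assume $Y(k)>0$, so that all $Y_j$ are positive by (2). Agent $i_j$ can use the plan that draws fresh types for all of $T_j$, including herself, and plays $\sigma$. Lemmas 1 and 2 give
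$$u_j(x)\ge Y_j-\Lambda_j(1-x).$$
We also have $u_j\ge0$ and $Y_j\le B\le\Lambda_j$. Integrating in (2) yields $Y_j-Y_{j+1}\ge Y_j^2/(2\Lambda_j)$. Therefore
$$\frac1{Y_{j+1}}-\frac1{Y_j}\ge\frac1{2\Lambda_j}.$$
Sum over $j=1,\dots,h$. ∎

**Definition 4 (Broom).** In a *$(d,h)$-broom*, $d-1$ seeds have no neighbor except $p$. The remaining seed starts a path $i_1,\dots,i_h,k$, and all other agents are leaves attached to $k$. We call $T_k$ the *crowd*.

On a broom, $\Lambda_j=(d-1)B+\chi(j-1)$.

**Corollary 1.** If the crowd of a $(d,h)$-broom receives expected payment $W\ge3c$ in some equilibrium, honest or not, then
$$B\ge\frac{Wh}{6(d-1)}.$$

*Proof.* Here $Y:=Y(k)\ge W-c\ge2W/3\ge2c$. Comparing the sum in Theorem 1 with an integral gives
$$\ln\Big(1+\frac{ch}{(d-1)B}\Big)\le\frac{2c}Y.$$
Since $e^t-1\le2t$ on $[0,1]$, we get $ch/((d-1)B)\le4c/Y\le6c/W$. ∎

### 3.4 Budget in Honest Equilibrium

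The principal might try to leave the crowd no surplus by merely reimbursing costs. This fails because independent decisions sometimes produce two contributors, whose reimbursements one impersonator could collect.

**Lemma 3.** Consider an honest equilibrium with success probability at least $\rho$. If $n\ge24/\rho^2$ and $|P_k|\le\rho n/2$, then $Y(k)\ge\rho^2c/24$.

*Proof.* Let $S$ be the number of submitting agents in $T_k$. Their expected payments cover their expected costs, so $Y(k)\ge c\,\mathbb E(S-1)^+$.

Put $t_l=\min\{\Pr[l\text{ submits}],1/n\}$ and $\mu=\sum_{l\in T_k}t_l$. The probability that $l$ is the ablest agent and submits is at most $t_l$. The ablest agent lies in $P_k$ with probability at most $\rho/2$. Hence $\rho/2\le\mu\le1$.

The decisions are independent, and lowering their probabilities to $t_l$ cannot increase $\mathbb E(S-1)^+$. Thus
$$\mathbb E(S-1)^+\ge\mu-1+\prod_{l\in T_k}(1-t_l)\ge\mu-1+e^{-\mu}-\sum_{l\in T_k}t_l^2\ge\frac{\mu^2}3-\frac1n\ge\frac{\rho^2}{24}.$$
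The second inequality uses $0\le e^{-t}-(1-t)\le t^2$. ∎

Combining Lemma 3 with Theorem 1 for $\chi=0$ gives the linear bound.

**Corollary 2.** On a $(d,h)$-broom with $n\ge\max\{24/\rho^2,\ 2(d-1+h)/\rho\}$,
$$B_\rho(\mathcal G)\ge\frac{\rho^2}{48}\cdot\frac{ch}{d-1}.$$

**Remark 1.** This section does not need a hard cap on payments. It suffices that, in equilibrium, the expected total payment conditional on any single event $q_l\ge x$ is at most $B$. Without clones and with everybody contributing, CIM satisfies this weaker condition with $B=(\eta+1)M=O(M\log n)$, since raising one ability creates at most one new winner.

## 4 A Lower Bound on Every Network

Side branches supply yardsticks that are not leaders. If every node of the broom's path has one extra leaf, Theorem 1 gives only a logarithmic bound on the budget. However, side branches can themselves be counterfeited by agents higher up. Using this gives a bound that is polynomial in $h$ for that example.

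**Theorem 2.** In every equilibrium, every agent $k$ with $Y=Y(k)>0$ satisfies
$$B\ge Y\,e^{-2c/(3Y)}\,\theta_k^{-1/3}.$$

*Proof.* Let $A_j$ be the supremum of the expected payment over all plans for $T_j$. Put $A_0=B$, $T_0=N$ and $b_r=|T_r\setminus T_{r+1}|\ge1$. Then $m_j=\sum_{r<j}b_r$. Define
$$L_j=\sum_{r<j}b_rA_r.$$

*Step 1: a bound on each leader's utility.* Fix a plan for $T_j$ with payment $\Pi$, and an agent $l\in T_r\setminus T_{r+1}$ with $r<j$. We claim that $\mathbb E[\Pi\mid q_l\ge x]\le A_r$ for $x<1$.

For $r=0$ this is the budget constraint. For $r\ge1$, draw the types of $T_r\setminus T_j$ conditional on $q_l\ge x$, let those agents play $\sigma$, and use the given plan on $T_j$. This is a plan for $T_r$, which proves the claim. Taking $x=0$ also shows that $A_j\le A_r$.

Let $Z$ be the largest ability in $P_j$. Summing over $l\in P_j$ gives $\mathbb E[\Pi\mathbf 1\{Z\ge x\}]\le L_j(1-x)$. Apply Lemma 1 to nearly optimal plans, and also to the plan that simulates $\sigma$. We obtain
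$$u_j(x)\ge\alpha_j-L_j(1-x),\qquad\text{where }\alpha_j=\max\{A_j-c,\ Y_j\}.$$
Since $\alpha_j\le B\le L_j$, inequality (2) gives $Y_j-Y_{j+1}\ge\alpha_j^2/(2L_j)$.

*Step 2: the decrease in surplus.* Let $\psi(y)=\ln y-c/y$. Its derivative $(y+c)/y^2$ is decreasing, and $0<Y_{j+1}\le Y_j\le\alpha_j$. Hence
$$\psi(Y_j)-\psi(Y_{j+1})\ge\psi'(\alpha_j)\frac{\alpha_j^2}{2L_j}=\frac{\alpha_j+c}{2L_j}\ge\frac{A_j}{2L_j}.\tag{5}$$

*Step 3: a potential.* The number $\lambda_j=L_j/m_j$ is a weighted average of $A_0,\dots,A_{j-1}$, so $\lambda_j\ge A_j\ge Y_j$. As $b_j\ge1$,
$$\lambda_{j+1}=\frac{L_j+b_jA_j}{m_j+b_j}\le\frac{L_j+A_j}{m_j+1}\le\lambda_j\,\frac{m_j}{m_j+1}\,e^{A_j/L_j}.\tag{6}$$
By (5) and (6), the potential $\Phi_j=\lambda_je^{2\psi(Y_j)}$ satisfies $\Phi_{j+1}\le\Phi_j\,m_j/(m_j+1)$. Finally, $\Phi_1\le B^3$ and $\Phi_{h+1}\ge Y^3e^{-2c/Y}$. Therefore $Y^3e^{-2c/Y}\le\theta_kB^3$. ∎

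**Corollary 3.** For fixed $\rho$, every network with $d\ge2$ satisfies
$$B_\rho(\mathcal G)=\Omega\big(c\,\theta(\mathcal G)^{-1/3}\big)=\Omega\big(ce^{\eta(\mathcal G)/3}\big).$$

*Proof.* If $n<24/\rho^2$, use $\theta\ge1/n$ and $B_\rho\ge c$. Otherwise, take an agent attaining $\theta(\mathcal G)$. By (1), her leaders with more than $\rho n/2$ competitors together contribute a factor of at least $\rho/2$ to $\theta(\mathcal G)$. If she has no other leaders, $B_\rho\ge c$ again suffices.

In the remaining case, let $k$ be her last leader with $|P_k|\le\rho n/2$. The factor of $k$ herself is at least $1/2$, so $\theta_k\le4\theta(\mathcal G)/\rho$. Apply Lemma 3 and Theorem 2, noting that $ye^{-2c/(3y)}$ increases in $y$. Proposition 1 gives the second form. ∎

## 5 Mechanisms That Resist Cloning

In this section $\delta=1-\rho$, every prize has value $M$, and $\kappa=c/M$. Ties are broken by name. Ties between different agents have probability zero in the situations considered.

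### 5.1 Contest Mechanism Characterization

Let $U$ be a set of accounts that contains the leaders of each of its members. An account $i\in U$ *qualifies in $U$* if it submits and beats all of $P_i\cap U$. Two accounts with no leading relation are competitors of each other, so the qualifying accounts form a chain. The *first-winner prize on $U$* goes to the member of this chain nearest to the principal, if there is one.

The *two-prize mechanism* has three phases.

1. **Registration phase.** Agents register and invite. Nothing is disclosed.
2. **Competition phase.** Accounts submit simultaneously.
3. **Award phase.** With leaders computed from $\mathcal H$, the principal pays a first-winner prize on the set of seeds and another on the set of all accounts.

A *tailored mechanism* has the same phases, but pays first-winner prizes on finitely many fixed sets of names in $N$, with leaders computed from $\mathcal G$.

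### 5.2 Invitation in Equilibrium

**Lemma 4.** The two-prize mechanism and every tailored mechanism have an honest equilibrium.

*Proof.* Suppose that all agents other than $i$ behave honestly. Whatever $i$ does, the members of $P_i$ register and make the same submissions. She also cannot change who her leaders are, or who their competitors are. So she cannot affect whether one of her leaders qualifies.

Suppose that one of her accounts takes the prize on $U$. That account is $i$ or is led by $i$. (In a tailored mechanism this holds because the names in $P_i$ are taken.) It follows that $i\in U$, that the account beats $P_i\cap U$, and that no leader of $i$ qualifies in $U$. A single honest submission of $q_i$ would therefore have taken the same prize.

Nothing she observes reveals other agents' abilities. Hence she has an honest best response.

It remains to choose who submits. Let $w_i(x;r_{-i})$ be her expected prize money when she submits $x$ and the others use ability thresholds $r_{-i}$. This function is continuous, and nondecreasing in $x$, so some threshold rule is a best response. The payoff of threshold $r_i$ is
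$$\int_{r_i}^1\big(w_i(x;r_{-i})-c\big)\,dx,$$
which is continuous in $r$ and concave in $r_i$. Kakutani's fixed point theorem gives an equilibrium in $[0,1]^n$. ∎

### 5.3 Contribution in Equilibrium

**Theorem 3 (Tight bound in the depth).** Let
$$M=\frac c\delta\Big(2+\frac h{d-1}\Big).$$
On every network with $d\ge2$ seeds and depth at most $h$, every honest equilibrium of the two-prize mechanism has success probability at least $1-\delta$. For fixed $\rho$, the supremum of $B_\rho$ over these networks is $\Theta(c(1+h/d))$.

*Proof.* Put $r_0=\kappa^{1/(d-1)}$. A seed of ability $x>r_0$ wins the seed prize with probability at least $x^{d-1}>\kappa$, so she submits.

Consider any agent $k$ with $t\le h$ leaders and ability $x$ such that $x^{n-1}>\delta$. Since $\delta>\kappa$, we have $x>r_0$. At most one seed lies in $C_k\cup\{k\}$, so we can choose $d-1$ seeds outside this set. They are competitors of every leader of $k$.

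Suppose that all other agents have ability below $x$, and that the ablest among the chosen seeds and the $t$ leaders is a chosen seed of ability above $r_0$. Then no leader of $k$ qualifies, and $k$ wins a prize by submitting. This event has probability
$$\frac{d-1}{d-1+t}\,x^{n-d-t}\big(x^{d-1+t}-r_0^{\,d-1+t}\big)\ \ge\ \frac{d-1}{d-1+h}\,(x^{n-1}-\kappa)\ >\ \kappa,$$
where the last step uses $\delta=\kappa(2+h/(d-1))$. So $k$ submits. The failure probability is thus at most $\delta^{n/(n-1)}\le\delta$.

The budget is $2M$. For the matching lower bound, use $B_\rho\ge c$ and, when $h\ge2$, apply Corollary 2 to a large $(d,h-1)$-broom. ∎

### 5.4 Publishing the Invitation Graph

The thresholds in Lemma 4 depend on the network, so the agents must know it. If the principal publishes $\mathcal H$ instead, an agent may register silent clones to discourage her rivals. The following *sample mechanism* prevents this.

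1. **Registration phase.** Agents register and invite. Accounts are ordered by distance from $p$ in $\mathcal H$, with ties broken by name. Each seed is her own *home*. Every other account inherits the home of its earliest inviter in this order.
2. **Competition phase.** The principal publishes $\mathcal H$, and accounts submit simultaneously.
3. **Award phase.** If no seed submits, nothing is paid. Otherwise the best submitting seed $s$ receives $M$. A second prize $M$ goes to the first non-seed account that beats $s$ and whose home is not $s$, if there is one.

**Theorem 4 (Tight bound in the size).** Let
$$M=\frac c\delta\Big(1+\frac{n-1}{d-1}\Big).$$
One strategy profile of the sample mechanism is an honest equilibrium, with success probability at least $1-\delta$, on every network with $d\ge2$ seeds and at most $n$ agents. For fixed $\rho$, the maximum of $B_\rho$ over these networks is $\Theta(cn/d)$.

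*Proof.* Everybody invites all neighbors. Seeds submit above $r_0=\kappa^{1/(d-1)}$. This threshold is optimal, since a seed of ability $x$ wins with probability $\max\{x,r_0\}^{d-1}$.

Define the other decisions in order. An account's winning probability depends only on its quality, its home, and the homes and decision rules of earlier accounts. It submits when this probability exceeds $\kappa$.

*Deviations.* A non-seed agent cannot change the accounts before her, their order, their homes or her own home. She therefore cannot change their decision rules. Her clones come after her and share her home. Whenever one of her accounts wins, an honest submission would also have won.

A seed's clones have her as their home, so her accounts never collect both prizes. They collect one only if her ability beats the other seeds' submissions. In that case an honest submission wins the seed prize. Thus no deviation is profitable.

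*Success.* Let the network have $n'\le n$ agents, and consider an agent of ability $x$ with $x^{n'-1}>\delta$. Then $x>r_0$, so she submits if she is a seed. Otherwise, she wins whenever the ablest other agent is a seed, differs from her home, and has ability in $(r_0,x)$. This has probability
$$\frac{d-1}{n'-1}\big(x^{n'-1}-r_0^{\,n'-1}\big)>\frac{d-1}{n-1}(\delta-\kappa)=\kappa.$$
So she submits, and the failure probability is at most $\delta$.

*Lower bound.* If $n<24/\rho^2$ or $d>\rho n/4$, then $B_\rho\ge c$ suffices. Otherwise apply Corollary 2 with $h=\lfloor\rho n/2\rfloor-d+1\ge\rho n/4$. ∎

### 5.5 Mechanisms for a Known Network

A principal who knows the network can keep yardsticks active at every scale by paying one prize per scale. This yields a converse to Corollary 3, proved in the Appendix.

**Theorem 5.** Let $R=\lceil\log_2n\rceil$. Every network with $d\ge2$ has a tailored mechanism with budget
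$$\frac c{\delta^2}\Big(\frac{8R}{\theta(\mathcal G)}\Big)^9$$
in which every honest equilibrium has success probability at least $1-\delta$. For fixed $\rho$, it follows that $B_\rho(\mathcal G)=O(ce^{9\eta(\mathcal G)}\log^9n)$.

**Remark 2.** Both cloning and rank-only evaluation are needed for our lower bounds.

(i) Without clones, budget $c/\delta$ suffices on any known network. Give one prize to the best submission, and cancel it unless all invitations are made. The common threshold $\delta^{1/(n-1)}$ gives an honest equilibrium with success probability at least $1-\delta$.

(ii) With clones but numerical scores, budget $c/\delta$ suffices when $n$ and the ability distribution are known. Pay the first account, in distance order, whose quality exceeds $\delta^{1/n}$. Clones come after their owner and gain her nothing. Every agent above the standard wins with probability greater than $\delta$, so she submits.

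## 6 Conclusions

When accounts and solutions can be copied for free, a rank-based invitation contest with budget $B$ and $d\ge2$ seeds can guarantee constant success probability in honest equilibrium only on networks of size $O(dB/c)$ or depth $O(dB/c)$, if size or depth is all that is known about them. Two-prize mechanisms attain both limits. Networks of bounded depth remain cheap to search, while on deep networks the number of the principal's own contacts matters directly.

Three questions remain open. The first is to close the gap between the exponents $1/3$ and $9$, and to decide whether the logarithmic factor in Theorem 5 is needed. The second is whether budget $O(c(1+h/d))$ is attainable when the invitation graph is published and the network is unknown. The third concerns strict incentives: our mechanisms make invitation weakly optimal, and we have not determined what a strict preference for inviting would cost.

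## References

[1] Q. Shi and D. Hao, "Social sourcing: Incorporating social networks into crowdsourcing contest design," *IEEE/ACM Transactions on Networking*, doi:10.1109/TNET.2022.3223367; arXiv:2112.02884.

[2] A. Ghosh and R. Kleinberg, "Optimal contest design for simple agents," *ACM Transactions on Economics and Computation*, 2016.

[3] H. Chen, X. Deng, Y. Wang, Y. Wu, and D. Zhao, "Sybil-proof diffusion auction in social networks," in *AAMAS*, 2023; arXiv:2211.01984.

[4] M. Pan, B. Mazorra, C. Schlegel, and A. Mamageishvili, "On Sybil-proof mechanisms," arXiv:2407.14485, 2024.

[5] W. Chen, Y. Wang, D. Yu, and L. Zhang, "Sybil-proof mechanisms in query incentive networks," in *ACM EC*, 2013.

[6] M. Babaioff, S. Dobzinski, S. Oren, and A. Zohar, "On Bitcoin and red balloons," in *ACM EC*, 2012.

[7] W. Shen, Y. Feng, and C. V. Lopes, "Multi-winner contests for strategic diffusion in social networks," in *AAAI*, 2019.

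[8] L. Zanolini and D. V. Le, "Who moved the frontier? Paying open frontier challenges with free identities," arXiv:2611.14974, 2026.

[9] B. Li, D. Hao, D. Zhao, and T. Zhou, "Mechanism design in social networks," in *AAAI*, 2017.

[10] T. S. Ferguson, "Who solved the secretary problem?" *Statistical Science*, 1989.

[11] A. Rényi, "Théorie des éléments saillants d'une suite d'observations," in *Colloquium on Combinatorial Methods in Probability Theory*, Aarhus, 1962.

## Appendix: Proof of Theorem 5

### A.1 A Balanced Order

List each subtree of the ranking tree recursively. Its root comes first, followed by the round-robin merge of its children's lists, skipping lists that are exhausted. Delete $p$ from the final list, and let $U_r$ consist of the first $\min\{2^r,n\}$ agents, for $1\le r\le R$.

Each $U_r$ contains the leaders of its members. Since $d\ge2$, the set $U_1$ consists of two agents without leaders.

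**Lemma 5.** For every agent $i$ and every $r$, either $P_i\subseteq U_r$ or $|P_i\cap U_r|\ge2^{r-1}$.

*Proof.* Suppose that $y\in P_i\setminus U_r$, so $|U_r|=2^r$. It suffices to show that no two consecutive members of $U_r$ both belong to $T_i$.

Assume that two do. Then $y$ comes after $i$, so $y$ does not lead $i$. Thus $y$ and $T_i$ lie in different child subtrees of the lowest common ancestor of $y$ and $i$. In the merge at that ancestor, the list containing $y$ is not yet exhausted when the two members are placed. An element of that list therefore separates them. Later merges preserve relative order, a contradiction. ∎

### A.2 Contribution at Every Scale

Write $\theta=\theta(\mathcal G)$, and put
$$\beta=\delta^2\Big(\frac\theta{8R}\Big)^8,\qquad M=\frac{8c}{\beta\theta},\qquad x_r=\beta^{2^{-r}}.$$
Pay a first-winner prize $M$ on each of $U_1,\dots,U_R$. The budget $RM$ has the stated value, and an honest equilibrium exists by Lemma 4.

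We show by induction that, in any honest equilibrium, *every member of $U_r$ with ability above $x_r$ submits*.

For $r=1$, such an agent wins the prize on $U_1$ with probability greater than $\beta^{1/2}\ge c/M$, so she submits.

Assume the claim up to $r<R$, and let $k\in U_{r+1}$ have ability $x>x_{r+1}$. Condition on all other members of $U_{r+1}$ having ability below $x$. This event has probability at least $x^{2^{r+1}}>\beta$. Given it, their abilities are i.i.d. uniform on $[0,x]$.

Let $l_1,\dots,l_t$ be the leaders of $k$, listed from the principal outward, and put
$$Q_j=P_{l_j}\cap U_r,\qquad Q_j^+=Q_j\cup\{l_1,\dots,l_{j-1}\}.$$
The sets $Q_j$ are nested, and each contains a member of $U_1$.

*Each leader has an abler competitor.* We have $Q_j^+\cup\{l_j\}\subseteq Q_{j+1}^+$. Whether $l_j$ is the ablest in $Q_j^+\cup\{l_j\}$ is independent of the relative order within $Q_j^+$. These record events are therefore independent, and the probability that none occurs is
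$$\prod_{j=1}^t\frac{|Q_j^+|}{|Q_j^+|+1}.$$

If $P_{l_j}\subseteq U_r$, then $Q_j^+=P_{l_j}$, so these indices together contribute at least $\theta$. For the other indices, Lemma 5 shows that the sizes $|Q_j^+|$ are distinct integers in $[2^{r-1},2^{r+1})$. By (1), they contribute at least $1/4$.

So with conditional probability at least $\theta/4$, no record event occurs. In that case, induction on $j$ shows that each $l_j$ is less able than the ablest member of $Q_j$.

*Those competitors submit.* Let $s(j)\le r$ be the least $s\ge1$ with $Q_j\subseteq U_s$. Then $|Q_j|\ge2^{s(j)-2}$. This is trivial for $s(j)=1$, and otherwise follows from Lemma 5 applied to $U_{s(j)-1}$.

For each value of $s$, take the smallest set $Q_j$ with $s(j)=s$, if there is one. Since $x>x_{s+1}$, the conditional probability that all its abilities are at most $x_s$ is at most
$$\Big(\frac{x_s}{x_{s+1}}\Big)^{2^{s-2}}=\beta^{1/8}\le\frac\theta{8R}.$$
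Take a union bound over $s$ and use the nesting. Except with conditional probability $\theta/8$, the ablest member of every $Q_j$ has ability above $x_{s(j)}$. She then submits, by the induction hypothesis.

*Conclusion.* With conditional probability at least $\theta/4-\theta/8=\theta/8$, no leader of $k$ qualifies in $U_{r+1}$. By submitting, $k$ therefore wins the prize on $U_{r+1}$ with probability greater than $\beta\theta/8=c/M$. She submits, which completes the induction.

Finally, $U_R=N$ and $n>2^{R-1}$. The failure probability is at most $x_R^{\,n}\le\beta^{1/2}\le\delta$. Proposition 1 converts the budget into the stated bound in terms of $\eta$. ∎
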